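\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Optimal Rates for $\ell_1$-Regularized Low-Rank Matrix Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix variate regression can be fitted under a rank constraint together with an entrywise $\ell_1$ penalty, but the error bound of Huang, Yu, Fan and Zhang (2022) for this estimator shows no benefit from the penalty. We prove a bound in which the penalty reduces the variance term exponentially, at a speed governed by leverage scores. Let the $m\times q$ coefficient matrix have rank $r$ and $s$ nonzero entries, and let its column and row spaces have leverage scores at most $\beta_1$ and $\beta_2$. Then the parameter count $r(m+q)$ in their rate improves to
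\[
s\beta_2\log\Big(1+\frac{rm}{s\beta_2}\Big)+s\beta_1\log\Big(1+\frac{rq}{s\beta_1}\Big)
\]
for ordinary, robust and logistic matrix regression. This can be polynomially smaller than the low-rank, sparse and bisparse low-rank rates at once, and we prove a matching minimax lower bound. The original estimator attains the rate under a weaker signal condition than theirs, which we show to be sharp in rank one. A restricted version attains it with no signal condition and at the optimal sample size.
\end{abstract}

\section{Introduction}

Images, multichannel brain recordings and connectivity maps enter regression and classification problems as matrix-valued predictors. The $m\times q$ coefficient matrix often has two structures at once: its rank $r$ is small, and only $s$ of its entries are nonzero. Huang, Yu, Fan and Zhang \cite{HYFZ} use both by minimizing a penalized loss under a rank constraint. With $n$ observations, $p$ additional scalar predictors and a penalty $\lambda P$, their main theorem bounds the squared estimation error by a multiple of
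\begin{equation}\label{eq:old}
\frac{r(m+q)+p}{n}+\frac{\lambda P(\bC^*,\gamma^*)}{n},
\end{equation}
where $(\bC^*,\gamma^*)$ is the true parameter. This bound is smallest at $\lambda=0$, and its assumptions force $n\ge mq+p$. They leave two problems open: to find the minimax rate when $\bC^*$ is both sparse and low-rank, and to show that their estimator with $P=\|\bC\|_1$ attains it.

When only the rank is restricted, $r(m+q)/n$ is the optimal rate \cite{CP,RT}. Nuclear norm methods have been analyzed for least squares \cite{CP,NW}, robust losses \cite{EvdG} and generalized linear models \cite{FGZ}. For rank-constrained estimators, \cite{LRZZ} bounds the prediction error without design assumptions, and \cite{Zhang} obtains sharp restricted isometry thresholds in the presence of a nuclear norm penalty. These results do not use sparsity. When only sparsity is used, the optimal rate is $s\log(emq/s)/n$ \cite{RWY}.

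A natural way to combine the two structures is to add the nuclear and $\ell_1$ norms \cite{GL,RSV,Brz}. The oracle inequalities of \cite{GL,RSV} interpolate between the bounds for the two separate penalties. Moreover, Oymak et al.\ \cite{Oymak} show that such combinations need essentially as many Gaussian measurements as the better of the two norms.

Larger gains are known when the estimator is built on a more specific form of sparsity. One line of work assumes that few rows, or few rows and few columns, are nonzero \cite{YMB,BR,She,LWB,FGJR}. For such bisparse matrices, supported on a $k\times l$ block, Yang, Ma and Buja \cite{YMB} identify the parameter count $r(k+l)+k\log(em/k)+l\log(eq/l)$. Another line assumes a factorization with sparse factors and regularizes the factors \cite{ROV,KLTZ}. These are the closest results to ours. We assume neither a small supporting block nor a sparse factorization, and we analyze the plain entrywise penalty.

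This paper makes three contributions. First, we strengthen \eqref{eq:old} for every $\lambda$ and all three losses of \cite{HYFZ}, and extend it to random designs with $n\ll mq$ (Theorem~\ref{thm:main}). Second, we show that a suitable $\lambda$ gives the rate in the abstract (Theorem~\ref{thm:rate}) and that this rate is minimax optimal, logarithms included (Theorem~\ref{thm:minimax}). The case $\beta_1=\beta_2=1$ settles both problems above. Smaller leverage scores give a polynomial gain over either structure alone. Third, we bound the Gaussian width of low-rank matrices intersected with an $\ell_1$ ball, uniformly in their singular values (Lemma~\ref{lem:width}). This replaces the manifold curvature argument of \cite{HYFZ}.

\section{Methodology}

We observe responses $y_i$ and predictors $\bX_i\in\R^{m\times q}$, $\bz_i\in\R^p$ for $1\le i\le n$. Write $\bx_i=\mathrm{vec}(\bX_i,\bz_i)$ and $\theta=(\bC,\gamma)$, so that $\ip{\bx_i}{\theta}=\ip{\bX_i}{\bC}+\bz_i^T\gamma$ and $\|\theta\|^2=\|\bC\|_F^2+\|\gamma\|^2$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ the entrywise $\ell_1$ norm, $\|\cdot\|_0$ the number of nonzero entries and $\sigma_r(\cdot)$ the $r$-th singular value. Throughout, $1\le r\le\min(m,q)$, and $K$ denotes an absolute constant that may change from line to line. We consider the three models of \cite{HYFZ}.
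\begin{itemize}
\item \textbf{Ordinary regression.} $y_i=\ip{\bx_i}{\theta^*}+\epsilon_i$ with sub-Gaussian errors, and $l(y,u)=(y-u)^2$.
\item \textbf{Robust regression.} The same equation holds with possibly heavy-tailed errors, and $l(y,u)=\rho_\alpha(y-u)$ is the Huber loss with threshold $\alpha$.
\item \textbf{Logistic regression.} $y_i\in\{0,1\}$ has log-odds $\ip{\bx_i}{\theta^*}$, and $l(y,u)=\log(1+e^u)-yu$.
\end{itemize}
Each loss is convex in $u$ with a $2$-Lipschitz derivative, and our upper bounds apply to any such loss. The objective function is
\[
F(\theta)=f(\theta)+\lambda\|\bC\|_1,\qquad f(\theta)=\sum_{i=1}^n l(y_i,\ip{\bx_i}{\theta}).
\]

The leverage scores of a subspace $E\subset\R^d$ are the diagonal entries $\ell_j(E)\in[0,1]$ of the orthogonal projector onto $E$. We need a form of the condition $\max_j\ell_j(E)\le\beta$ that is stable under perturbation.

\begin{definition}
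A subspace $E$ is \emph{$\beta$-spread} if $\sum_{j:\,\ell_j(E)\le\beta}x_j^2\ge\frac12\|x\|^2$ for all $x\in E$. For $\beta_1,\beta_2\in(0,1]$, let $\cM(r,\beta_1,\beta_2)$ be the set of $m\times q$ matrices of rank at most $r$ whose column space is $\beta_1$-spread and whose row space is $\beta_2$-spread.
\end{definition}

We study the estimator $\hat\theta$ of \cite{HYFZ} and a restricted version $\tilde\theta$:
\begin{equation}\label{eq:est}
\hat\theta\in\argmin_{\rank(\bC)\le r,\ \gamma\in\R^p}F(\theta),\qquad
\tilde\theta\in\argmin_{\bC\in\cM(r,\beta_1,\beta_2),\ \gamma\in\R^p}F(\theta).
\end{equation}
Every subspace is $1$-spread, so the two problems coincide when $\beta_1=\beta_2=1$. In \cite{HYFZ} the constraint is $\rank(\bC)=r=\rank(\bC^*)$. Our upper bounds also cover that form, because they use optimality only through $F(\hat\theta)\le F(\theta^*)$.

\section{Statistical Theory}

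Section~\ref{sec:main} states the upper bounds and Section~\ref{sec:disc} compares them with earlier rates. Section~\ref{sec:minimax} proves the lower bound. Section~\ref{sec:sketch} outlines the proof of the main theorem, and the Appendix contains the remaining proofs in full.

\subsection{Consistency of the estimators}\label{sec:main}

We allow either a fixed design (F) or a random design (R). Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm, and put $R(h)=f(\theta^*+h)-f(\theta^*)-\ip{\nabla f(\theta^*)}{h}$.

\medskip\noindent\textbf{Assumption 1}: In case (F), the $\bx_i$ are deterministic and $\frac1n\|\sum_i\bx_i\bx_i^T\|\le C_1$. In case (R), the pairs $(\bx_i,y_i)$ are i.i.d.\ and $\|\ip{\bx_i}{h}\|_{\psi_2}^2\le C_1\|h\|^2$ for all $h$.

\medskip\noindent\textbf{Assumption 2}: There are $C_2>0$ and $c_0\in(0,\infty]$ such that, for all $\|h\|\le c_0$, we have $R(h)\ge\frac12C_2n\|h\|^2$ in case (F) and $\E R(h)\ge\frac12C_2n\|h\|^2$ in case (R).

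\medskip\noindent\textbf{Assumption 3}: The scores $\xi_i=\partial_u l(y_i,\ip{\bx_i}{\theta^*})$ are independent, with $\E(\xi_i\mid\bx_i)=0$ and $\|\xi_i\|_{\psi_2}\le\sigma_0$ for some $\sigma_0>0$. In case (R), either $\xi_i$ is independent of $\bx_i$ or $|\xi_i|\le\sigma_0$.

\medskip
We set $c_*=c_0$ in case (F) and $c_*=\min(c_0,\sigma_0)$ in case (R).

\begin{remark}\label{rem:assumptions}
Case (F) contains the setting of \cite{HYFZ}, whose lower bound on the Hessian implies Assumption 2. If Assumption 2 holds only on an event, as for the Huber loss, our conclusions hold on the intersection with that event. In the three models, $\sigma_0$ is a constant multiple of the noise level, of $\alpha$ and of $1$, respectively. For the Huber loss, centered scores mean $\E\rho_\alpha'(\epsilon_i)=0$. This holds for all symmetric errors, and the proof in \cite{HYFZ} also relies on it.

In case (R), suppose that the eigenvalues of $\E\bx_i\bx_i^T$ are bounded below. Then Assumption 2 holds with $c_0=\infty$ for least squares. It holds with $c_0\asymp\alpha$ for the Huber loss if $\epsilon_i$ is independent of $\bx_i$ and $\Pr(|\epsilon_i|\le\alpha/2)\ge1/2$, and with $c_0=1$ for the logistic loss if $\|\theta^*\|=O(1)$. Indeed, for a large constant $M$, the Cauchy--Schwarz inequality shows that the event
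\[
\{|\ip{\bx_i}{h}|\le M\|h\|,\ |\ip{\bx_i}{\theta^*}|\le M\|\theta^*\|\}
\]
carries at least half of $\E\ip{\bx_i}{h}^2$. On this event, intersected with $\{|\epsilon_i|\le\alpha/2\}$ for the Huber loss, $\partial_u^2l$ is bounded below along the relevant segment. Thus $c_*\asymp\sigma_0$ in all three models.
\end{remark}

\begin{theorem}[Error bound at every penalty level]\label{thm:main}
Under Assumptions 1--3 there are constants $A,B\ge1$, depending only on $C_1$ and $C_2$, with the following property. Fix $\beta_1,\beta_2\in(0,1]$, $\lambda,\eta\ge0$ and $t\ge1$. Put $\tau=\lambda/(A\sigma_0\sqrt n)$ and
\begin{align}
D&=rm\,e^{-\tau^2/\beta_2}+rq\,e^{-\tau^2/\beta_1}+r\log(emq),\label{eq:D}\\
\delta_n^2&=\frac{\sigma_0^2(D+p+t)}{n}+\sum_{j,k}\min\Big(\frac{\lambda^2}{n^2},\frac{\lambda|\bC^*_{jk}|}{n}\Big)+\frac{\eta}{n}.\label{eq:delta}
\end{align}
If $B\delta_n\le c_*$, then with probability at least $1-4e^{-t}$, every $\theta=(\bC,\gamma)$ with $\bC\in\cM(r,\beta_1,\beta_2)$ and $F(\theta)\le F(\theta^*)+\eta$ satisfies
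\[
\|\theta-\theta^*\|\le B\delta_n.
\]
\end{theorem}

To optimize over $\lambda$, let $\cA(r,s,\beta_1,\beta_2)$ be the class of $(\bC,\gamma)$ such that $\rank(\bC)\le r$, $\|\bC\|_0\le s$, and the leverage scores of the column and row spaces of $\bC$ are at most $\beta_1$ and $\beta_2$, respectively. A matrix of rank $r'$ in this class has at least $r'/\beta_1$ nonzero rows, each with at least $1/\beta_2$ nonzero entries. Hence we lose nothing by assuming $r\le s\beta_1\beta_2$. Define
\begin{equation}\label{eq:Psi}
\phi(k,N)=k\log(1+N/k),\qquad \Psi=\phi(s\beta_2,rm)+\phi(s\beta_1,rq).
\end{equation}
The function $\phi$ is increasing in both arguments, homogeneous of degree one, and at most $N$.

\begin{theorem}[Rate for sparse low-rank coefficients]\label{thm:rate}
Suppose that Assumptions 1--3 hold, $\theta^*\in\cA(r,s,\beta_1,\beta_2)$ and $r\le s\beta_1\beta_2$. Take $\lambda=2A\sigma_0\sqrt{n\Psi/s}$ and $t\ge1$. There is a constant $B'$, depending only on $C_1$ and $C_2$, such that
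\begin{equation}\label{eq:rate}
\|\theta-\theta^*\|^2\le B'\sigma_0^2\,\frac{\Psi+p+t}{n}
\end{equation}
with probability at least $1-8e^{-t}$ in each of the following cases:
\begin{itemize}
\item[(a)] $\theta=\tilde\theta$ and $nc_*^2\ge B'\sigma_0^2(\Psi+p+t)$;
\item[(b)] $\theta=\hat\theta$ and $n\min\{c_*,\sigma_r(\bC^*)\}^2\ge B'\sigma_0^2(r(m+q)+p+t)$.
\end{itemize}
\end{theorem}

\subsection{Discussion of Theorems~\ref{thm:main} and~\ref{thm:rate}}\label{sec:disc}

\noindent\textbf{Comparison with the original theorem.}
Since $D\le2r(m+q)$ and the sum in \eqref{eq:delta} is at most $\lambda\|\bC^*\|_1/n$, Theorem~\ref{thm:main} gives \eqref{eq:old} for every $\lambda$. Both terms can be much smaller. The sample size condition in \cite{HYFZ} requires $nc_0^2\gtrsim\sigma_0^2r(mq+p)$ with $c_0\le\sigma_r(\bC^*)/2$. Theorem~\ref{thm:rate}(b) has $r(m+q)+p$ in place of $r(mq+p)$, and part (a) does not involve $\sigma_r(\bC^*)$. For the random designs of Remark~\ref{rem:assumptions}, part (a) needs only $n\gtrsim\Psi+p+t$.

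\medskip\noindent\textbf{No information on leverage.}
When $\beta_1=\beta_2=1$, the class consists of all $s$-sparse matrices of rank at most $r$, and $\tilde\theta=\hat\theta$. By part (a), the original estimator has squared error of order at most
\[
\frac{\sigma_0^2}{n}\Big\{s\log\Big(1+\frac{r(m+q)}{s}\Big)+p\Big\},
\]
with no condition on the singular values. This rate is optimal by Theorem~\ref{thm:minimax}.

\medskip\noindent\textbf{Comparison with other rates.}
We always have $\Psi\le\min\{r(m+q),2s\log(1+mq/s)\}$. For an example of the gain, let $m=q=d$ and let $\bC^*$ consist of $r$ constant $k\times k$ blocks in disjoint rows and columns. Then $s=rk^2$ and $\beta_1=\beta_2=1/k$, and the parameter counts have the following orders.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Structure used & Parameter count & $k=d^{1/2}$, $r=d^{1/4}$\\
\hline
Low rank \cite{HYFZ,CP} & $rd$ & $d^{5/4}$\\
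Entrywise sparsity \cite{RWY} & $rk^2\log(ed^2/(rk^2))$ & $d^{5/4}\log d$\\
Bisparsity and low rank \cite{YMB} & $r^2k+rk\log(ed/(rk))$ & $d$\\
Theorem~\ref{thm:rate} & $rk\log(1+d/k)$ & $d^{3/4}\log d$\\
\hline
\end{tabular}
\end{center}
This example also has sparse factors, which a factor-based estimator could exploit, but our proof does not use them. The square, T and cross images used in the simulations of \cite{HYFZ} behave similarly: if all sides have length of order $k$, then $\Psi\asymp k\log(1+d/k)$. Our class and the bisparse class are not nested. A dense $k\times k$ block of rank $r$ with leverage scores of order $r/k$ has $\Psi\asymp rk\log(1+d/k)$, which can exceed the bisparse count by a logarithmic factor.

\medskip\noindent\textbf{The signal condition.}
In rank one, the condition on $\sigma_r(\bC^*)$ in part (b) is sharp up to a constant. Consider ordinary regression with $m=q$, $p=0$ and $n=m^2$, where the $\bX_i$ run through the matrices $\sqrt n\,e_je_{j'}^T$ and $\epsilon_i\sim N(0,n)$. Then $c_*=\infty$ and $\sigma_0^2/n\asymp1$. Let $\bC^*=\kappa uu^T$, where $u$ has its first $k$ coordinates equal to $k^{-1/2}$ and the others zero. Part (b) gives squared error $O(k\log(1+m/k))$ once $\kappa\ge K\sqrt m$. Below this level, no choice of $\lambda$ does better than order $k^2$.

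\begin{proposition}\label{prop:signal}
There are absolute constants $K_1,c_1>0$ such that the following holds in this example. If $K_1\log(em)\le k\le\kappa\le c_1\sqrt m$, then with probability at least $1/2$, the estimator $\hat\theta$ with $r=1$ has $\|\hat\bC-\bC^*\|_F^2\ge k^2/64$ for all $\lambda\ge0$.
\end{proposition}

\noindent\textbf{Other penalties.}
Let $P\ge0$ be arbitrary and $\rank(\bC^*)\le r$. A rank-constrained minimizer $\theta$ of $f+\lambda'P$ satisfies $f(\theta)\le f(\theta^*)+\lambda'P(\theta^*)$. So Theorem~\ref{thm:main}, with $\lambda=0$, $\eta=\lambda'P(\theta^*)$ and $\beta_1=\beta_2=1$, also recovers \eqref{eq:old} for a general penalty.

\subsection{Minimax rate}\label{sec:minimax}

Let $P_\theta$ be the law of the whole sample, and let $KL$ denote the Kullback--Leibler divergence.

\medskip\noindent\textbf{Assumption 4}: $KL(P_\theta,P_{\theta'})\le C_3n\|\theta-\theta'\|^2/\sigma_0^2$ for all $\theta,\theta'$.

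\medskip
Under Assumption 1, this holds for logistic regression and for Gaussian, Student or Cauchy errors with scale of order $\sigma_0$. Let $\cA_\kappa$ be the set of $\theta\in\cA(r,s,\beta_1,\beta_2)$ with $\sigma_r(\bC)\ge\kappa$ and $\|\theta\|^2\le2r\kappa^2$. Large $\kappa$ corresponds to Theorem~\ref{thm:rate}(b), while $2r\kappa^2=1$ keeps the parameter bounded, as the logistic model requires.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $\beta_1=1/a$ and $\beta_2=1/b$ for positive integers $a,b$, and let $m\ge2ra$, $q\ge2rb$ and $s\ge2rab$. Under Assumption 4, for every $\kappa>0$ with $r\kappa^2\ge\sigma_0^2(\Psi+p)/(C_3n)$,
\[
\inf_{\bar\theta}\sup_{\theta\in\cA_\kappa}P_\theta\Big(\|\bar\theta-\theta\|^2\ge c\,\frac{\sigma_0^2(\Psi+p)}{C_3n}\Big)\ge\frac17,
\]
where the infimum is over all estimators and $c>0$ is an absolute constant.
\end{theorem}

Apart from the factors of two, the conditions on $m$, $q$ and $s$ are necessary for the class to contain a matrix of rank $r$.

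\begin{proof}
We begin with a standard packing. Given integers $N\ge k\ge1$, let $d=\lfloor N/k\rfloor$ and $Q=d+1$. Split the first $kd$ coordinates of $\R^N$ into $k$ consecutive groups of size $d$. There are $Q^k$ binary vectors that have at most one $1$ in each group and vanish elsewhere. The fraction of them that differ from a given one in at most $k/8$ groups is at most
\[
\binom{k}{\lfloor k/8\rfloor}Q^{-7k/8}\le(8e)^{k/8}Q^{-7k/8}\le Q^{-k/4}.
\]
Greedy selection therefore gives a set $\mathcal W$ of at least $Q^{k/4}>1$ such vectors, with pairwise squared distances in $(k/8,2k]$.

Put $\mu^2=\sigma_0^2\log Q/(16C_3n)$, and suppose that $W\mapsto\theta_W$ multiplies distances by $\mu$. The pairwise divergences are then at most $\frac12\log|\mathcal W|$. Under this condition, Birg\'e's lemma \cite[Corollary 2.18]{Massart} says that every test errs with probability at least $1/(2e+1)>1/7$ under one of the hypotheses. So, under some $\theta_W$, any given estimator has squared error at least $k\mu^2/32$ with probability at least $1/7$. Note also that $\frac12\phi(k,N)\le k\log Q\le\phi(k,N)$.

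Now take $N=r(m-ra)\ge rm/2$ and $k=\min(\lfloor s/(2b)\rfloor,N)\ge ra$. Either $k\ge s/(4b)$ or $k=N$, and in both cases $\phi(k,N)\ge\frac14\phi(s/b,rm)$. Also $\phi(k,N)\le\Psi$, so $k\mu^2\le r\kappa^2/16$. Let the columns of $U_0\in\R^{ra\times r}$ and $V_0\in\R^{q\times r}$ be unit-norm indicators of disjoint sets of sizes $a$ and $b$, respectively. Write $W\in\mathcal W$ row by row as an $(m-ra)\times r$ matrix, and set
\[
M_W=\begin{pmatrix}\kappa U_0\\ \mu W\end{pmatrix},\qquad \theta_W=(M_WV_0^T,0).
\]
This map multiplies distances by $\mu$, and we check that $\theta_W\in\cA_\kappa$. The matrix $M_WV_0^T$ has at most $b(ra+k)\le s$ nonzero entries, and its row space has leverage scores at most $1/b$. We have $M_W^TM_W\succeq\kappa^2I$ and $\|\theta_W\|^2\le r\kappa^2+k\mu^2\le2r\kappa^2$. Each row of $W$ meets at most $2+r/d\le2+2k/(ra)\le4k/(ra)$ groups. Hence every row of $M_W$ has squared norm at most $\kappa^2/a$, and the column space has leverage scores at most $1/a$.

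This proves the bound with $\phi(s\beta_2,rm)$ in place of $\Psi+p$. Transposing the construction gives $\phi(s\beta_1,rq)$. If $p\ge1$, we obtain $p$ by taking $N=k=p$ and $\theta_W=(M_0V_0^T,\mu W)$, which also lies in $\cA_\kappa$. The largest of the three quantities is at least $(\Psi+p)/3$.
\end{proof}

\subsection{Sketch of the Proof of Theorem~\ref{thm:main}}\label{sec:sketch}

The source of the gain is visible in rank one. If a unit vector $v$ has $1/\beta$ nonzero entries of equal size, then $\|uv^T\|_1=\|u\|_1/\sqrt\beta$. The penalty thus acts on the factor $u$ with the larger weight $\lambda/\sqrt\beta$.

In higher rank we have no sparse factors to work with. We instead describe a matrix by $O(r)$ of its own rows and columns, as in the skeleton decomposition \cite{GTZ} with leverage score sampling \cite{DMM}. Golovnev, Regev and Weinstein \cite{GRW} used sparse row and column bases to count sparse low-rank matrices over finite fields, and our argument is a metric analogue of that idea.

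The first lemma selects the rows. To avoid a factor $\log r$, it uses repeated halving based on the Kadison--Singer theorem \cite{MSS}, a device we take from \cite{NOU}.

\begin{lemma}\label{lem:sample}
Let $E\subset\R^d$ be $\beta$-spread with $\dim E\le r$. There is a random nonnegative diagonal matrix $S=\mathrm{diag}(S_1,\dots,S_d)$ such that every realization satisfies $S_j^2\in\{0,1,\dots,d\}$ and $\|Sx\|\ge\|x\|/2$ for all $x\in E$, and
\[
\E S_j^2\le1,\qquad \E S_j\le K\sqrt\beta,\qquad \E\|S\|_0\le Kr.
\]
\end{lemma}

So, on average, $S$ does not increase Frobenius norms and shrinks $\ell_1$ norms by a factor of order $\sqrt\beta$. The second lemma shows that the selected rows and columns determine the matrix in a Lipschitz way, however small its singular values are. One extra scalar allows us to treat all distances from $\bC^*$ at once. For $a\ge0$, put
\[
g(a)=36\sqrt{mq}\sum_i\frac{a\sigma_i(\bC^*)}{1+a\sigma_i(\bC^*)}\in[0,36mq].
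\]

\begin{lemma}\label{lem:stable}
Let $S\in\R^{m\times m}$ and $T\in\R^{q\times q}$ be diagonal, with $\|S\|\le\sqrt m$ and $\|T\|\le\sqrt q$. Suppose that, for each of the matrices $\bC$ and $\bC'$, we have $\|Su\|\ge\|u\|/2$ on its column space and $\|Tv\|\ge\|v\|/2$ on its row space. Let $H=\bC-a\bC^*$ and $H'=\bC'-a'\bC^*$, where $a,a'\ge0$ and $\|H\|_F,\|H'\|_F\le1$. Then $\Delta=H-H'$ satisfies
\[
\|\Delta\|_F\le2\|S\Delta\|_F+2\|\Delta T\|_F+4\|S\Delta T\|_F+|g(a)-g(a')|.
\]
\end{lemma}

The matrix part of the estimation error lies in the cone
\[
\cK=\{\bC-a\bC^*:\ \bC\in\cM(r,\beta_1,\beta_2),\ a\ge0\}.
\]
The two lemmas reduce its complexity to that of $\ell_1$ balls in dimensions $O(rm)$ and $O(rq)$. Let $w(\mathcal T)=\E\sup_{x\in\mathcal T}\ip{G}{x}$, with $G$ standard Gaussian, denote Gaussian width. In the next two lemmas, $\tau\ge0$ is arbitrary and $D$ is given by \eqref{eq:D}.

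\begin{lemma}\label{lem:width}
For every $L\ge0$,
\[
w\big(\{H\in\cK:\ \|H\|_F\le1,\ \tau\|H\|_1\le L\}\big)\le K(L+\sqrt D).
\]
\end{lemma}

\begin{lemma}\label{lem:process}
Let $(Z_h)$ be a process on $\R^{m\times q}\times\R^p$ with continuous paths, $Z_0=0$ and $\|Z_h-Z_{h'}\|_{\psi_2}\le\|h-h'\|$. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
|Z_h|\le K\big(\tau\|H\|_1+\sqrt{D+p+t}\big)\quad\text{for all }h=(H,h_0)\in\cK\times\R^p\text{ with }\|h\|\le1.
\]
\end{lemma}

We apply Lemma~\ref{lem:process} to the gradient $\nabla f(\theta^*)$. The penalty absorbs the term $\tau\|H\|_1$, which leaves $D$ as the effective number of parameters. For random designs, a second application transfers the curvature from $\E R$ to $R$. This gives Theorem~\ref{thm:main}. For Theorem~\ref{thm:rate}(b), the last lemma shows that a roughly accurate estimate is automatically spread.

\begin{lemma}\label{lem:perturb}
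Let $\bC^*$ have rank $r$, with column and row space leverage scores at most $\beta_1$ and $\beta_2$. If $\rank(\bC)\le r$ and $\|\bC-\bC^*\|_F\le\sigma_r(\bC^*)/4$, then $\bC\in\cM(r,\min(1,4\beta_1),\min(1,4\beta_2))$.
\end{lemma}

\section{Summary}

Under a rank constraint, the entrywise $\ell_1$ penalty lowers the effective number of matrix parameters from $r(m+q)$ to $\Psi$, and no estimator does better over the class $\cA(r,s,\beta_1,\beta_2)$. The result covers ordinary, robust and logistic matrix regression. Like the main theorem of \cite{HYFZ}, it is a statistical guarantee: it applies to feasible points whose objective value is at most that of the true parameter, up to the slack $\eta$. We do not claim that such a point can be found in polynomial time. The optimal $\lambda$ depends on $s$, $\beta_1$ and $\beta_2$, and we have not analyzed its selection from data.

\appendix
\section{Appendix}

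We use the Sudakov--Fernique inequality, Gaussian concentration and basic properties of sub-Gaussian variables, all as in \cite{Ver}, together with two further results.

\medskip\noindent\textbf{Matrix discrepancy} \cite[Corollary 1.6]{KLS}. For any finite family of vectors $u_j\in\R^d$ there are signs $\varsigma_j\in\{\pm1\}$ such that
\begin{equation}\label{eq:KLS}
\Big\|\sum_j\varsigma_ju_ju_j^T\Big\|\le4\Big\|\sum_j(u_ju_j^T)^2\Big\|^{1/2}.
\end{equation}

\noindent\textbf{Talagrand's comparison theorem} \cite[Theorem 4.1]{LMPV}. Suppose that $\|Z_x-Z_y\|_{\psi_2}\le\|x-y\|$ on a bounded subset $\mathcal T$ of a Euclidean space. Then for $u\ge1$, with probability at least $1-e^{-u^2}$,
\begin{equation}\label{eq:Tal}
\sup_{x,y\in\mathcal T}|Z_x-Z_y|\le K\big(w(\mathcal T)+u\,\mathrm{diam}(\mathcal T)\big).
\end{equation}

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:sample}}
\begin{proof}
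If $E=\{0\}$, take $S=0$. Otherwise, let $v_j^T$ be the rows of a matrix whose columns form an orthonormal basis of $E$, so that $\|v_j\|^2=\ell_j$. With $J=\{j:\ell_j\le\beta\}$, we have $\frac12I\preceq\sum_{j\in J}v_jv_j^T\preceq I$. Taking traces gives $d\beta\ge1/2$. Hence $\ell_j'=\max(\ell_j,1/d)$ satisfies $\ell_j'\le2\beta$ for $j\in J$, and $\sum_j\ell_j'\le r+1$.

Let $K_0=56^2$. For $j\in J$, let $k_j$ be the largest integer $k\ge0$ with $2^kK_0\ell_j'\le1$, and let $k_j=0$ if there is none. Then $2^{k_j}\le d$ and $2^{-k_j}\le2K_0\ell_j'$.

Start from the weights $\omega_j=1$ on $J$ and $\omega_j=0$ elsewhere, and write $M=\sum_j\omega_jv_jv_j^T$ for the current weights. We run the stages $k=\max_jk_j,\dots,2,1$. Stage $k$ acts on $J_k=\{j\in J:\omega_j\ne0,\ k_j\ge k\}$, and either doubles each of these weights or sets it to zero. At the start of the stage, every $j\in J_k$ therefore has $\omega_j=2^{k_j-k}$ and $\omega_j\ell_j\le2^{-k}/K_0$. Provided $M\preceq2I$, \eqref{eq:KLS} gives signs with
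\[
\Big\|\sum_{j\in J_k}\varsigma_j\omega_jv_jv_j^T\Big\|\le4\sqrt{2^{1-k}/K_0}.
\]
Draw one new fair sign $\zeta$, and replace $\omega_j$ by $(1+\zeta\varsigma_j)\omega_j$ for all $j\in J_k$. Since $\sum_{k\ge1}4\sqrt{2^{1-k}/K_0}\le1/4$, induction shows that $\frac14I\preceq M\preceq\frac54I$ throughout.

Let $S_j=\sqrt{\omega_j}$ at the end. The lower bound on $M$ gives $\|Sx\|\ge\|x\|/2$ on $E$. For $j\in J$, the weight $\omega_j$ equals $2^{k_j}$ with probability $2^{-k_j}$ and is zero otherwise. Thus $\E S_j^2=1$ and $\E S_j=2^{-k_j/2}\le2\sqrt{K_0\beta}$ on $J$, and $\E\|S\|_0\le2K_0(r+1)$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
Since $S$ is bounded below by $1/2$ on the column space of $\bC'$, there is a matrix $\Gamma$ with $\|\Gamma\|\le2$ and $\Gamma S\bC'=\bC'$. Likewise there is $\Lambda$ with $\|\Lambda\|\le2$ and $\bC T\Lambda=\bC$. Put $\Pi_1=I-\Gamma S$ and $\Pi_2=I-T\Lambda$. Then $\Pi_1\bC'=0$, $\bC\Pi_2=0$, $\|\Pi_1\|\le3\sqrt m$ and $\|\Pi_2\|\le3\sqrt q$. We have
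\[
\Delta=\Gamma S\Delta+\Delta T\Lambda-\Gamma S\Delta T\Lambda+\Pi_1\Delta\Pi_2,
\qquad \Pi_1\Delta\Pi_2=(a'-a)\Pi_1\bC^*\Pi_2.
\]
The first three terms give the first three terms of the claimed bound.

For the last term, take a singular value decomposition $\bC^*=\sum_i\sigma_iu_iv_i^T$. From $\Pi_1H'=-a'\Pi_1\bC^*$ we get $a'\sigma_i\|\Pi_1u_i\|=\|\Pi_1H'v_i\|\le\|\Pi_1\|$. Hence $(1+a'\sigma_i)\|\Pi_1u_i\|\le6\sqrt m$. In the same way, $H\Pi_2=-a\bC^*\Pi_2$ gives $(1+a\sigma_i)\|\Pi_2^Tv_i\|\le6\sqrt q$. Therefore
\[
\|\Pi_1\Delta\Pi_2\|_F\le36\sqrt{mq}\sum_i\frac{|a-a'|\sigma_i}{(1+a\sigma_i)(1+a'\sigma_i)}=|g(a)-g(a')|.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:width}}
\begin{proof}
For each $H$ in the set, fix a representation $H=\bC_H-a_H\bC^*$. Apply Lemma~\ref{lem:sample} independently to the column and row spaces of $\bC_H$, obtaining $S$ and $T$. A nonnegative variable exceeds nine times its mean with probability at most $1/9$. So there is a realization $(S,T)=(S_H,T_H)$ that satisfies all eight of the bounds
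\begin{equation}\label{eq:eight}
\begin{gathered}
\|S\|_0,\ \|T\|_0\le Kr,\qquad \|SH\|_F,\ \|HT\|_F,\ \|SHT\|_F\le3,\\
\|SH\|_1\le K\sqrt{\beta_1}\|H\|_1,\qquad \|HT\|_1,\ \|SHT\|_1\le K\sqrt{\beta_2}\|H\|_1.
\end{gathered}
\end{equation}
For the last bound we used $\E S_j\le1$.

Partition the set into cells according to the value of $(S_H,T_H,\lfloor g(a_H)\rfloor)$. A nonzero entry of $S_H$ has $m$ possible positions and $m$ possible values, and similarly for $T_H$. So the number $N$ of cells satisfies
\[
N\le(1+m^2)^{Kr}(1+q^2)^{Kr}(1+36mq),\qquad \log N\le Kr\log(emq).
\]

Fix a cell $\mathcal T$ with label $(S,T,g_0)$. By Lemma~\ref{lem:stable} and the Cauchy--Schwarz inequality, the map $\Phi(H)=(SH,HT,SHT,g(a_H)-g_0)$ satisfies $\|H-H'\|_F\le5\|\Phi(H)-\Phi(H')\|$ on $\mathcal T$, with the Euclidean norm on the right. The Sudakov--Fernique inequality gives
\[
w(\mathcal T)\le5w(\Phi(\mathcal T))\le5\big\{w(S\mathcal T)+w(\mathcal TT)+w(S\mathcal TT)+1\big\}.
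\]
For any vector $x$, any $u\ge0$ and a standard Gaussian vector $G$,
\[
\ip{G}{x}\le u\|x\|_1+\|x\|\Big(\sum_j(|G_j|-u)_+^2\Big)^{1/2},\qquad \E(|G_j|-u)_+^2\le e^{-u^2/2}.
\]
The matrices in $S\mathcal T$ are supported on a fixed set of at most $Krq$ entries. Taking $u=\tau\sqrt{2/\beta_1}$ and using \eqref{eq:eight}, we get
\[
w(S\mathcal T)\le KL+K\big(rq\,e^{-\tau^2/\beta_1}\big)^{1/2}.
\]
The matrices in $\mathcal TT$ and $S\mathcal TT$ are supported on a fixed set of at most $Krm$ entries. With $u=\tau\sqrt{2/\beta_2}$, both widths are at most $KL+K(rm\,e^{-\tau^2/\beta_2})^{1/2}$. Thus $w(\mathcal T)\le K(L+\sqrt D)$.

Finally, $\sup_{H\in\mathcal T}\ip{G}{H}$ is a $1$-Lipschitz function of $G$ for every cell. By Gaussian concentration, the union of the cells has width at most $\max_{\mathcal T}w(\mathcal T)+\sqrt{2\log N}\le K(L+\sqrt D)$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:process}}
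\begin{proof}
For $k\ge1$, let $\mathcal H_k=\{h\in\cK\times\R^p:\|h\|\le1,\ \tau\|H\|_1\le2^k\sqrt D\}$. This set contains $0$, and Lemma~\ref{lem:width} gives $w(\mathcal H_k)\le K2^k\sqrt D+\sqrt p$. Apply \eqref{eq:Tal} with $u^2=t+k$, and note that $\sqrt k\le2^k\sqrt D$ and $\sum_{k\ge1}e^{-k}<1$. With probability at least $1-e^{-t}$,
\[
\sup_{h\in\mathcal H_k}|Z_h|\le K\big(2^k\sqrt D+\sqrt{p+t}\big)\quad\text{for all }k\ge1.
\]
Given $h$, the smallest $k$ with $h\in\mathcal H_k$ satisfies $2^k\sqrt D\le2\max(\sqrt D,\tau\|H\|_1)$, and the claim follows.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:perturb}}
\begin{proof}
By Weyl's inequality, $\sigma_r(\bC)\ge\frac34\sigma_r(\bC^*)$. Let $\bC=U\Sigma V^T$ be a compact singular value decomposition, and let $\Pi$ be the orthogonal projector onto the column space of $\bC^*$. The matrix
\[
W=(I-\Pi)U=(I-\Pi)(\bC-\bC^*)V\Sigma^{-1}
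\]
has $\|W\|_F\le1/3$. Each row of $\Pi U=U-W$ has norm at most $\sqrt{\beta_1}$. So any row $U_j$ with $\|U_j\|^2>4\beta_1$ satisfies $\|U_j\|\le2\|W_j\|$, and the leverage scores of these rows sum to at most $4/9$. These coordinates therefore carry at most $4/9$ of the squared norm of any vector in the column space of $\bC$. The row space is treated by transposition.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $\bar D=D+p+t$, so that $\sigma_0\sqrt{\bar D}\le\sqrt n\,\delta_n$.

\emph{Step 1: the gradient.} We claim that, for a constant $A\ge1$ depending only on $C_1$ and any fixed $\tau\ge0$, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:score}
|\ip{\nabla f(\theta^*)}{h}|\le\frac A2\sigma_0\sqrt n\big(\tau\|H\|_1+\sqrt{\bar D}\,\|h\|\big)\quad\text{for all }h=(H,h_0)\in\cK\times\R^p.
\end{equation}
Here $\ip{\nabla f(\theta^*)}{h}=\sum_i\xi_i\ip{\bx_i}{h}$. In case (F), and in case (R) with bounded scores, this is a sum of independent centered terms, and its $\psi_2$ norm is at most $K\sigma_0\sqrt{C_1n}\,\|h\|$. Lemma~\ref{lem:process} and homogeneity give \eqref{eq:score}.

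In the remaining case, the design is random and independent of the scores. Then $\delta_n\le\sigma_0$, so $t\le n$. With probability at least $1-2e^{-t}$, we have $\sum_i\xi_i^2\le2n\sigma_0^2$ and $|\sum_i\xi_i|\le K\sigma_0\sqrt{nt}$. Conditionally on such scores, the preceding argument applies to $\sum_i\xi_i\ip{\bx_i-\E\bx_i}{h}$. The remaining term $(\sum_i\xi_i)\ip{\E\bx_1}{h}$ has absolute value at most $K\sigma_0\sqrt{C_1nt}\,\|h\|$. This proves \eqref{eq:score}. Since $A$ does not depend on $\tau$, we may take $\tau=\lambda/(A\sigma_0\sqrt n)$.

\emph{Step 2: the basic inequality.} Work on the event \eqref{eq:score}, and let $\rho=B\delta_n$, with $B\ge1$ to be chosen. Suppose that $\theta$ satisfies the hypotheses of the theorem, but $h=\theta-\theta^*=(H,h_0)$ has $\|h\|>\rho$. Note that $H\in\cK$.

Let $J=\{(j,k):|\bC^*_{jk}|>\lambda/n\}$. By \eqref{eq:delta}, $\lambda\sqrt{|J|}\le n\delta_n$ and $\lambda\|\bC^*_{J^c}\|_1\le n\delta_n^2$. Hence
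\begin{align*}
\lambda\big(\|\bC^*\|_1-\|\bC^*+H\|_1\big)&\le\lambda\big(2\|H_J\|_1+2\|\bC^*_{J^c}\|_1-\|H\|_1\big)\\
&\le2n\delta_n\|h\|+2n\delta_n^2-\lambda\|H\|_1.
\end{align*}
Combine this with $F(\theta)\le F(\theta^*)+\eta$, with \eqref{eq:score}, and with $\eta\le n\delta_n^2\le n\delta_n\|h\|$. We obtain
\[
R(h)+\frac\lambda2\|H\|_1\le A_1n\delta_n\|h\|,\qquad A_1=5+A/2.
\]
Let $v=h/\|h\|=(V,v_0)$, which lies in $\cK\times\R^p$. The function $R$ is convex and nonnegative with $R(0)=0$, so $R(\rho v)\le\rho R(h)/\|h\|$. Therefore
\begin{equation}\label{eq:upper}
R(\rho v)\le\frac{A_1}{B}\,n\rho^2,\qquad \tau\|V\|_1\le\frac{2A_1}{A}\,\frac{\sqrt n\,\delta_n}{\sigma_0}.
\end{equation}
In case (F), Assumption 2 gives $R(\rho v)\ge C_2n\rho^2/2$, because $\rho\le c_0$. This contradicts \eqref{eq:upper} once $B>2A_1/C_2$.

\emph{Step 3: curvature for random designs.} In the spirit of the small-ball method \cite{Men}, we bound $R$ from below through a process with lighter tails. Define
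\[
R_i(u)=l(y_i,\ip{\bx_i}{\theta^*}+u)-l(y_i,\ip{\bx_i}{\theta^*})-\xi_iu\ge0,\qquad b_i=\sqrt{R_i}.
\]
Since $R_i'$ is $2$-Lipschitz, $0\le R_i(u-R_i'(u)/2)\le R_i(u)-R_i'(u)^2/4$. It follows that
\[
R_i(u')\le R_i(u)+|R_i'(u)|\,|u'-u|+|u'-u|^2\le\big(b_i(u)+|u'-u|\big)^2.
\]
So $b_i$ is $1$-Lipschitz, and $b_i(0)=0$. The process
\[
Z_x=\frac1{\rho\sqrt n}\sum_{i=1}^n\big\{b_i(\rho\ip{\bx_i}{x})-\E b_i(\rho\ip{\bx_i}{x})\big\}
\]
therefore satisfies $\|Z_x-Z_{x'}\|_{\psi_2}\le K\sqrt{C_1}\,\|x-x'\|$.

For a fixed unit vector $x$, put $Y=b_1(\rho\ip{\bx_1}{x})/\rho$. Assumptions 1 and 2 give $\E Y^4\le4C_1^2$ and $\E Y^2\ge C_2/2$. By H\"older's inequality,
\[
\E Y\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge c_2:=\frac{(C_2/2)^{3/2}}{2C_1}.
\]
Apply Lemma~\ref{lem:process} to $Z/(K\sqrt{C_1})$. Outside an event of probability $e^{-t}$, its bound holds for all unit vectors in $\cK\times\R^p$, and in particular for $v$. Using the second inequality in \eqref{eq:upper} and $B\delta_n\le\sigma_0$, we get
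\[
\frac1\rho\sqrt{\frac{R(\rho v)}n}\ge\frac1{n\rho}\sum_{i=1}^nb_i(\rho\ip{\bx_i}{v})
\ge c_2-K\sqrt{\frac{C_1}{n}}\big(\tau\|V\|_1+\sqrt{\bar D}\big)\ge c_2-\frac{A_2}{B},
\]
where $A_2$ depends only on $C_1$. By \eqref{eq:upper}, the left side is at most $\sqrt{A_1/B}$. This is a contradiction once $B$ is large in terms of $C_1$ and $C_2$. The total failure probability is at most $4e^{-t}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
The choice of $\lambda$ gives $\tau^2=4\Psi/s$. With $x=rm/(s\beta_2)$, we have $\tau^2/(4\beta_2)\ge\log(1+x)$, and hence
\[
rm\,e^{-\tau^2/(4\beta_2)}\le s\beta_2\,\frac{x}{1+x}\le\phi(s\beta_2,rm).
\]
Similarly, $rq\,e^{-\tau^2/(4\beta_1)}\le\phi(s\beta_1,rq)$. Since $s\beta_1,s\beta_2\ge r$, we also have $\Psi\ge r\log\{(1+m)(1+q)\}\ge\frac12r\log(emq)$. Thus $D\le3\Psi$, both for the pair $(\beta_1,\beta_2)$ and for the pair $(\beta_1',\beta_2')$ with $\beta_i'=\min(1,4\beta_i)$. The sum in \eqref{eq:delta} is at most $s\lambda^2/n^2=4A^2\sigma_0^2\Psi/n$. For either pair and $\eta=0$, it follows that
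\[
\delta_n^2\le7A^2\sigma_0^2(\Psi+p+t)/n.
\]
Since $\theta^*$ is feasible for both problems in \eqref{eq:est}, Theorem~\ref{thm:main} proves (a).

For (b), first apply Theorem~\ref{thm:main} with the pair $(1,1)$ and the same $\lambda$. Now $D\le2r(m+q)$ and $\Psi\le r(m+q)$, so $\delta_n^2\le6A^2\sigma_0^2(r(m+q)+p+t)/n$. For large $B'$, the hypothesis of (b) gives $B\delta_n\le\min\{c_*,\sigma_r(\bC^*)/4\}$. By Lemma~\ref{lem:perturb}, $\hat\bC\in\cM(r,\beta_1',\beta_2')$ with probability at least $1-4e^{-t}$. A second application of Theorem~\ref{thm:main}, with the pair $(\beta_1',\beta_2')$, and a union bound give \eqref{eq:rate}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:signal}}
\begin{proof}
Here $F/n=\|Y-\bC\|_F^2+2\nu\|\bC\|_1$, where $\nu=\lambda/(2n)$, $Y=\bC^*+G$, and $G$ has independent standard normal entries. We choose $c_1$ small and then $K_1$ large, which forces $m$ to be large and $4\le k<m$.

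We use two events, neither of which depends on $\lambda$. By Chebyshev's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:row}
\sum_{j=1}^m(|G_{mj}|-1)_+^2\ge4c_1^2m\ge4\kappa^2.
\end{equation}
Next, apply Lemma~\ref{lem:process} to a constant multiple of $\ip{G}{\cdot}$, with $t=2$, $\beta_1=\beta_2=4/k$ and $\tau$ a small absolute constant. For large $K_1$ we have $me^{-\tau^2k/4}\le1$. So, with probability at least $1-e^{-2}$,
\begin{equation}\label{eq:spreadnoise}
\ip{G}{W}\le\tfrac12\|W\|_1+K\sqrt{\log(em)}\le\tfrac12\|W\|_1+k/8
\end{equation}
for all $W\in\cM(1,4/k,4/k)$ with $\|W\|_F=1$. The two events hold together with probability at least $1/2$.

On their intersection, suppose that $\|\hat\bC-\bC^*\|_F<k/8\le\kappa/8$ for some $\lambda$. Then $\rho=\|\hat\bC\|_F$ lies in $(\kappa-k/8,\,9\kappa/8)$. Put $\hat W=\hat\bC/\rho$. Minimizing $F$ along rays shows that
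\[
\rho=\ip{Y}{\hat W}-\nu\|\hat W\|_1=\max\big\{\ip{Y}{W}-\nu\|W\|_1:\ \rank(W)=1,\ \|W\|_F=1\big\}.
\]
If $\nu\le1$, maximizing over $W$ supported on the last row and using \eqref{eq:row} gives $\rho\ge2\kappa$, a contradiction.

If $\nu>1$, note that $\|\hat W\|_1\ge k\ip{\hat W}{uu^T}\ge k/2$, and that $\hat W\in\cM(1,4/k,4/k)$ by Lemma~\ref{lem:perturb}. Then \eqref{eq:spreadnoise} gives $\rho\le\kappa+k/8-\frac12\|\hat W\|_1\le\kappa-k/8$, again a contradiction.
\end{proof}

\end{document}
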